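\documentclass[aps,pre,notitlepage,12pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gibbs}{\mathcal{G}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Slow Homeostatic Fields Follow Equilibrium through Phase Transitions in Reversible Lattice Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
External fields move a system away from its phase transitions, and natural systems are seldom free of them. Menesse, Marin, Girardi-Schappo and Kinouchi proposed that slowly adapting local fields can cancel such inputs at any phase transition. They also conjectured that some fine-tuning is unavoidable, and that the adapted system responds to the derivative of its input. Here, we answer these questions for finite spins with bounded finite-range interactions and reversible heat-bath moves. This class includes spiking networks with symmetric synapses and logistic firing. We prove that, on a lattice, fields adapting at a small rate $\epsilon$ follow, in mean square per site, the trajectory they would have if the whole system were always in equilibrium. The bound is independent of system size, holds at every positive temperature and needs no mixing assumption. Among families of bounded-degree graphs, such a bound holds exactly for the hyperfinite ones. On $\Z^d$, $d\ge2$, its error term $(\log 1/\epsilon)^{-1/(d-1)}$ has the optimal order. For translation-invariant interactions, static inputs within the range of the thresholds are cancelled. A transition at which the activity jumps is reached from a whole interval of set points, whereas a critical point with a unique Gibbs state requires an exact set point. At a jump, the activity reproduces the derivative of slow, spatially smooth inputs, over a range of slopes set by the size of the jump.
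\end{abstract}

\maketitle

\section*{Highlights}
\begin{itemize}
\item In reversible finite-range lattice systems, slow local adaptation follows equilibrium at every temperature, uniformly in system size;
\item In these systems, first-order transitions need no fine-tuning and differentiate slow inputs, while critical points with a unique Gibbs state must be tuned;
\item The size-independent law fails on every bounded-degree graph family that is not hyperfinite.
\end{itemize}

\section{Introduction}

Self-organized criticality (SOC)~\cite{BTW} asks how a system can sit at a phase transition when nobody sets its parameters. Most of the debate concerns the coupling strength, and whether it can be regulated without a conservation law~\cite{BM}. The external field is a second relevant parameter. It matters especially for neuronal networks, whose inputs are unknown, differ between cells and change in time.

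Menesse, Marin, Girardi-Schappo and Kinouchi~\cite{MMGK} addressed this problem with firing thresholds that slowly integrate each neuron's activity. Using mean-field theory and simulations, they found that the thresholds cancel a constant input. Their discussion leaves three questions. Does the mechanism work for other phase transitions, in particular for spin systems, as they propose? Must every homeostatic model contain a fine-tuned constant, as they conjecture? And under time-varying input, does the network respond to the derivative of the signal, so that the optimality of criticality for sensing~\cite{KC} has to be reconsidered?

The usual way to treat slow adaptation is to replace the activity by its equilibrium average. This is justified when adaptation is slower than equilibration. But at a phase transition the equilibration time diverges with system size, so a fixed adaptation rate is always too fast for a large system. Moreover, the adapting fields are inhomogeneous and correlated with the spins, and weak random fields can destroy a transition~\cite{AW}.

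Earlier work does not remove this obstacle. Mean-field spin models with feedback develop oscillations~\cite{DFR,DeM}. Self-organization to phase coexistence was proposed on the basis of Langevin equations and simulations~\cite{SOB}. Rigorous Ising models of SOC make the temperature a global function of the configuration~\cite{CG,Forien}, and the recent proof of SOC for activated random walk concerns a conservative one-dimensional system~\cite{HJJM}. The closest mathematical results come from statistics, because threshold homeostasis is a form of Boltzmann machine learning~\cite{AHS}. Younes~\cite{Younes} proved its convergence in a fixed finite system with decreasing steps. This and later averaging results~\cite{Jang,VAD} rest on the ergodicity of the whole fast system.

Here, we prove that the equilibrium approximation is nevertheless correct for reversible finite-range lattice systems, at every temperature and uniformly in size. The reason is that adaptation only needs the free energy per site to be nearly minimal, and this takes a time independent of the volume. We then answer the three questions within this class, and determine the graph families on which the approximation holds. The directed network with an absorbing state simulated in Ref.~\cite{MMGK} is outside the class.

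Several ideas in the proofs are borrowed. Free energy per site was used as a Lyapunov function by Holley~\cite{Holley}, and entropy methods gave hydrodynamic limits through phase transitions for conservative dynamics~\cite{Rez}. We use the perturbation argument of Holley and Stroock~\cite{HS} and the tensorization argument of Caputo and Parisi~\cite{CP}. Our counterexamples build on the stability of Ising phases on nonamenable graphs~\cite{JS} and on metastability in weak fields~\cite{Sch}.

\section{The model and its equilibrium approximation}

Consider a graph with $N$ sites and degrees at most $K$. Each site has a spin $\sigma_i$ in a finite set $\Omega$. A \emph{local term} is a function bounded by $M$ that depends only on the spins in a designated nonempty set of diameter at most $r$, called its support. The energy $H$ is a sum of local terms. The adaptive fields $h_k$ couple to further local terms $\phi_k$, called observables. Each site lies in at most $M$ supports. Absorbing the temperature into $H$ and $h$, the equilibrium measure is
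\begin{equation}\label{gibbs}
\pi_h(\sigma)=\exp\big(-H(\sigma)+\ip{h}{\phi(\sigma)}-P(h)\big),
\end{equation}
where $P$ is the logarithm of the partition function. We make no assumption of symmetry or ferromagnetism. We do require that the observables are not redundant:
\begin{itemize}
\item[(N)] For every vector $v$, every $k$ and every configuration outside the support of $\phi_k$, the function $\ip{v}{\phi}$ varies by at least $|v_k|/M$ as the spins in that support vary.
\end{itemize}

The spins evolve by $q$ heat-bath moves. Move $j$ specifies a partition of $\Omega$ at each site. It draws $\sigma(t+1)$ from $\pi_{h(t)}$, conditioned on every spin staying in its current class. We write $\F_j$ for the $\sigma$-algebra generated by these classes. At each site, any two spin values must be connected by a chain of changes within classes. Either the move is chosen uniformly at random at each step, independently of the past, or $q=2$ and the moves alternate. The usual example is sublattice dynamics: the sites are colored so that interacting sites differ in color, and move $j$ resamples the sites of color $j$.

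As in Ref.~\cite{MMGK}, the effective field is an input minus a threshold:
\begin{equation}\label{rule}
h_k(t)=I_k(\epsilon t)-\theta_k(t),\qquad
\theta_k(t+1)=\Big[\theta_k(t)+\epsilon\,\kappa(\theta_k(t))\big(\psi_k(t)-m_k\big)\Big]_J .
\end{equation}
Here $0<\epsilon\le1/2$ is the adaptation rate, $m_k$ is a set point, and $[\,\cdot\,]_J$ clips to a closed interval $J\subset[-M,M]$. The sensed activity is $\psi_k(t)=\phi_k(\sigma(t))$. More generally, it may be any quantity known at time $t$ whose sum over each time interval is within $M$ of the sum of $\phi_k(\sigma(t))$. The inputs are $M$-Lipschitz in the slow time $\tau=\epsilon t$, and $|I_k|,|m_k|\le M$. The function $\kappa$ is $C^1$ on $J$, with $1/M\le\kappa\le M$ and $|\kappa'|\le M$.

\emph{Ising model.} Take $\sigma_i=\pm1$, $H=-\beta\sum_{i\sim j}\sigma_i\sigma_j$ and $\phi_i=\sigma_i$, with sublattice dynamics. The couplings can also adapt, by adding the observables $\sigma_i\sigma_j$. Condition (N) then holds if the support of $\sigma_i$ is taken to include the neighbors of $i$.

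\emph{Neuronal network.} Let $X_i(t)\in\{0,1\}$ indicate a spike. Given the past, the neurons fire independently with probabilities
\begin{equation}\label{neuron}
\mathbb{P}\big(X_i(t+1)=1\big)=\big(1-X_i(t)\big)\,\Phi\Big(\sum_jW_{ij}X_j(t)+h_i(t)\Big),
\qquad \Phi(V)=\frac1{1+e^{-V/2}} .
\end{equation}
The weights $W_{ij}=W_{ji}$ live on the edges, and the factor $1/2$ fixes the unit of voltage. This is the network of Ref.~\cite{MMGK} with leakage parameter zero, symmetric weights and a logistic firing function.

To put it in the form~\eqref{gibbs}, we use the two-layer representation of synchronous dynamics~\cite{Peretto}. Let $Y_i$ and $Y_i'$ be the values of $X_i$ at the latest even and odd times, so that $\sigma_i=(Y_i,Y_i')\in\{00,10,01\}$. Set
\[
H=-\tfrac12\sum_{i,j}W_{ij}Y_iY'_j,\qquad \phi_i=\tfrac12(Y_i+Y_i').
\]
Then Eq.~\eqref{neuron} alternately resamples $Y$ and $Y'$, and $\psi_i=X_i$ is an allowed sensor. Apart from clipping, the threshold rule of Ref.~\cite{MMGK} is Eq.~\eqref{rule} with $\kappa(\theta)=\theta$. In their notation, $\epsilon=bU_W$ and $m=1/(ab\,\tau_WU_W)$.

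The \emph{equilibrium approximation} replaces $\psi$ by its mean under Eq.~\eqref{gibbs}. It gives thresholds $\vartheta$, fields $g$ and activities $y$ obeying
\begin{equation}\label{flow}
\dot\vartheta_k=\kappa(\vartheta_k)(y_k-m_k),\qquad g=I-\vartheta,
\end{equation}
with $y=\nabla P(g)$. For $\kappa=1$ and constant input, this is the gradient flow of $P(g)-\ip{m}{g}$.

It is useful to allow a small error. Call $h$ \emph{admissible} if $|h_k|\le2M$ for all $k$. A \emph{$\zeta$-solution} is an absolutely continuous solution of Eq.~\eqref{flow} with $\vartheta_k\in J$ and $|y_k|\le M$ such that, at almost every time,
\begin{equation}\label{sub}
P(h)\ge P(g)+\ip{y}{h-g}-\zeta N\qquad\text{for all admissible }h .
\end{equation}
Since $P$ is convex, an exact solution that stays in $J$ has $\zeta=0$.

To discuss phase transitions, we use \emph{homogeneous systems}. The graph is the box $\{1,\dots,L\}^d$. The energy terms and observables are all the translates, fitting in the box, of finitely many fixed local terms. There are $n$ types of observable, forming a vector $\phi_0$ at the origin, and the set point $m\in\mathbb{R}^n$ is the same everywhere. Inputs and initial conditions need not be homogeneous.

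For a uniform field $g\in\mathbb{R}^n$, let $p(g)=\lim_{L\to\infty}P(g)/N$, and let $\Gibbs(g)$ be the set of translation-invariant Gibbs measures on $\Z^d$. We use two classical facts~\cite[Chs.~15, 16]{Georgii}. A translation-invariant measure belongs to $\Gibbs(g)$ if and only if its entropy minus energy per site attains the maximum value $p(g)$. Also, the subdifferential of $p$ is
\begin{equation}\label{tangent}
\partial p(g)=\{\mu(\phi_0):\mu\in\Gibbs(g)\}.
\end{equation}
We say that $g$ is a \emph{first-order transition} if this set has more than one point, that is, if the sensed activity jumps at $g$.

\section{Rigorous results}

The proofs are in the Supplementary Material. Unless stated otherwise, constants $C,c>0$ depend only on $K,r,M,q,|\Omega|$ and $d$, and may change from line to line. The norm $|\cdot|$ is Euclidean.

A family of finite graphs is \emph{hyperfinite}~\cite{Elek} if, for every $\alpha>0$, each graph in it can be cut into components of at most $n(\alpha)$ sites by deleting at most a fraction $\alpha$ of its sites. The finite subgraphs of $\Z^d$ form such a family. Expanders do not.

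\begin{theorem}[Adaptation follows equilibrium]\label{main}
For every hyperfinite family there is a function $\delta(\epsilon)$, tending to zero with $\epsilon$ and depending only on the family and on $K,r,M,q,|\Omega|$, with the following property. Take any system on a graph of the family, any initial state and any $\zeta$-solution. Then $e(t)=N^{-1}\E|h(t)-g(\epsilon t)|^2$ satisfies
\begin{equation}\label{bound}
e(t)\le C\Big[e^{-\lambda\epsilon t}e(0)+\big(\delta(\epsilon)+\zeta\big)\int_0^{\epsilon t}e^{-\lambda u}\,du+\epsilon\Big],
\qquad \lambda=c-C\|\kappa'\|_\infty\|\dot\vartheta\|_\infty .
\end{equation}
On subgraphs of $\Z^d$ one can take $\delta(\epsilon)=C(\log1/\epsilon)^{-1/(d-1)}$ if $d\ge2$, and $\delta(\epsilon)=C\epsilon^c$ if $d=1$. One can also take $C\epsilon^c$ for the Ising model with adaptive magnetic fields at $\beta=\beta_c$ in $d\ge5$.
\end{theorem}

The size $N$ does not enter the constants, so it may be sent to infinity before $\epsilon\to0$. If $\kappa$ is constant, or the solution is stationary, then $\lambda>0$ and the bound is also uniform in time. The theorem covers critical points, coexisting phases and short-range spin glasses alike.

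We next consider static inputs, and ask which set points lead to a given field $h^*$. By the \emph{local law} of the spins we mean their law as seen from a uniformly chosen site.

\begin{theorem}[Cancellation and fine-tuning]\label{static}
Consider a homogeneous system with inputs constant in time, and let $h^*\in\mathbb{R}^n$.

(a) Suppose that $m\in\partial p(h^*)$ and that $I_k-h_k^*\in J$ for all $k$. Then, from every initial state,
\begin{equation}\label{cancel}
N^{-1}\E|h(t)-h^*|^2\le C\big(e^{-c\epsilon t}+\delta(\epsilon)+L^{-1}\big).
\end{equation}
Along any sequence with $\epsilon\to0$, $L\to\infty$ and $\epsilon t\to\infty$, every limit point of the local law of $\sigma(t)$ belongs to $\Gibbs(h^*)$.

(b) Let the input $I$ be uniform, with $I-h^*$ in the interior of $J^n$. Replace the threshold rule by
\[
\theta_i(t+1)=\big[\theta_i(t)+\epsilon\big(F_i(\theta(t),\sigma(t))-m\big)\big]_J ,
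\]
where the $F_i$ are translates of any continuous $\mathbb{R}^n$-valued function $F_0$ of finitely many thresholds and spins. Near the boundary they need only be uniformly bounded. Suppose that, along a sequence with $\epsilon\to0$ and $L\to\infty$, the left side of Eq.~\eqref{cancel} tends to zero uniformly over some stretch of $\lceil1/\epsilon\rceil$ steps. Then
\[
m=\mu\big(F_0(I-h^*,\cdot)\big)\qquad\text{for some }\mu\in\Gibbs(h^*).
\]
\end{theorem}

Part (a) is the proposal of Ref.~\cite{MMGK}, for this class of systems: local adaptation can place the system at any transition in the space of adapted fields. Part (b) is their fine-tuning conjecture for the same class. If $\Gibbs(h^*)$ has one element, then whatever the local sensor, at most one value of $m$ leads to $h^*$. A first-order transition, in contrast, attracts all set points in the jump $\partial p(h^*)$.

For example, the Gibbs measure of the Ising model at $\beta_c$ is unique for every $d\ge2$ (see Ref.~\cite{ADS} and its references). In two dimensions, a static random field destroys the transition~\cite{AW}. With adaptation and $m=0$, any input with values in $J$ is cancelled, and the local correlations converge to those of the pure critical model. For $\beta>\beta_c$, the field is driven to zero whenever $|m|$ is at most the spontaneous magnetization.

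We now let the input vary in time, with one observable per site. If the field stayed at $h^*$, Eq.~\eqref{flow} would give the activity
\begin{equation}\label{deriv}
y_i(\tau)=m+\frac{\dot I_i(\tau)}{\kappa(I_i(\tau)-h^*)} .
\end{equation}
The deviation from the set point is the derivative of the input when $\kappa=1$. It is the derivative of $\log(I_i-h^*)$ for the rule of Ref.~\cite{MMGK}. We compare Eq.~\eqref{deriv} with the actual activity of each site through
\[
\mathcal{E}(\tau)=\frac1N\sum_i\E\,\Big|\epsilon\sum_{0\le t<\tau/\epsilon}\psi_i(t)-\int_0^\tau y_i(u)\,du\Big| .
\]

\begin{theorem}[Exact differentiation]\label{diff}
Consider a homogeneous system with $n=1$, and write $\partial p(h^*)=[\rho_-,\rho_+]$. Start with $h_i(0)=h^*$ and arbitrary spins. Suppose that, for $\tau\le\tau_*$, each $I_i(\tau)-h^*$ lies in $J$ at distance at least $1/M$ from its ends.

(a) If $y_i\in[\rho_-,\rho_+]$ and $|y_i-y_j|\le|i-j|/R$ for almost all $\tau\le\tau_*$, where $1\le R\le\infty$, then
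\[
\sup_{\tau\le\tau_*}\mathcal{E}(\tau)\le C(\tau_*)\big(\delta(\epsilon)+R^{-1/2}+L^{-1}\big)^{1/2}.
\]

(b) Conversely, suppose that all $y_i$ equal one fixed function $y$, and that $\mathcal{E}(\tau)\to0$ for each $\tau\le\tau_*$ along a sequence with $\epsilon\to0$ and $L\to\infty$. Then $y(\tau)\in[\rho_-,\rho_+]$ for almost all $\tau\le\tau_*$.
\end{theorem}

Thus the range of exactly transmitted slopes is the jump of the activity. It shrinks to a point at a continuous transition.

The network~\eqref{neuron} has such a jump. Take nearest-neighbor weights $W>0$ on $\Z^d$, $d\ge2$. Put $s_i=Y_i-Y_i'$ on even sites and $s_i=Y_i'-Y_i$ on odd sites. At $h=-dW$, the energy of a bond, including its share of the field, is
\[
\tfrac W4(s_i^2+s_j^2)-\tfrac W2\,\mathbf{1}[s_i=s_j\ne0].
\]
This vanishes if $s_i=s_j$ and is at least $W/4$ otherwise. Hence there are three ground states satisfying the Peierls condition, two of them related by symmetry. By Pirogov--Sinai theory~\cite{PS}, for large $W$ there is a field $h^*$ at which a phase close to each of them exists, so that $\rho_-\to0$ and $\rho_+\to1/2$ as $W\to\infty$. For any target rate $0<m<1/2$ and strong enough synapses, Theorems~\ref{static} and~\ref{diff} therefore apply at this transition, provided $J$ contains the required thresholds.

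Finally, we show that neither the assumption on the graph nor the logarithm can be removed. The examples are Ising ferromagnets with $\phi_i=\psi_i=\sigma_i$, $\kappa=1$, $I=0$ and $J\supset[-2,2]$. When $m=0$, symmetry makes $g\equiv0$ an exact solution.

\begin{theorem}[Limits of the mechanism]\label{limits}
(a) Let a family of bounded-degree graphs fail to be hyperfinite. There are $\beta,c_0>0$ such that, for every $\epsilon$, some graph of the family carries a system with couplings in $\{0,\beta\}$, $m=0$ and $g\equiv0$ for which $e(0)=0$ and $e(\lfloor1/\epsilon\rfloor)\ge c_0$.

(b) Let $d\ge2$, let $\beta$ be large, and put $\delta_d=(\log1/\epsilon)^{-1/(d-1)}$. For small $\epsilon$, the Ising model with $m=0$ and $g\equiv0$ on a suitable box has an initial state and a time $t$ with $e(0)=0$, $\epsilon t\le C\delta_d$ and $e(t)\ge c\,\delta_d^2$. Hence Eq.~\eqref{bound} fails with any $\delta(\epsilon)=o(\delta_d)$.

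(c) Fix $0\le\Lambda<K/2$. There are $m\in(0,1)$ and $\beta_0,\epsilon_0,c_0>0$, depending only on $\Lambda/K$, with the following property. Let $\beta\ge\beta_0$ and $\epsilon\le\epsilon_0$. Take a $K$-regular bipartite graph with second adjacency eigenvalue at most $\Lambda$ and with $N\ge N_0(\beta,\epsilon)$, and update its two sides alternately. From every initial state, the average of $N^{-1}\E|h(t)|^2$ over any $2\lceil1/\epsilon\rceil+1$ consecutive times is at least $c_0$.
\end{theorem}

Random regular bipartite graphs with $K\ge15$ satisfy the eigenvalue condition with high probability~\cite{BDH}. On them the field never settles at zero, however slow the adaptation. On $\Z^d$, $d\ge2$, with the same set point and large $\beta$, it does.

\section{Discussion}

For reversible finite-range systems, the validity of the equilibrium picture of slow adaptation is a geometric question. It holds uniformly in size, for all interactions, exactly on hyperfinite families. On a lattice, a phase with too high a free energy is replaced through droplets of bounded size. On an expander, the surface of a droplet is comparable to its volume, and hysteresis survives arbitrarily slow adaptation. Random networks can therefore be a misleading guide to homeostasis in spatially extended tissue.

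The states reached without tuning are those of phase coexistence. This gives a rigorous counterpart of self-organized bistability~\cite{SOB}, at the level of fields and local statistics. Theorem~\ref{static}(b) also shows what is special about absorbing-state transitions. There the critical activity is zero, which a separation of time scales can approach. In a Gibbs state every local pattern has positive probability, so the critical value of a nonconstant sensor lies strictly inside its range.

It is well known that integral feedback gives perfect adaptation~\cite{Yi}, and that multiplicative feedback can detect fold changes~\cite{Shoval}. Theorem~\ref{diff} adds that the derivative is transmitted without lag on the adaptation time scale precisely at a first-order transition. The system then changes its activity by changing the proportions of its phases, at constant field. This range of slopes is a different quantity from the dynamic range of Ref.~\cite{KC}, but by this measure coexistence is better than criticality.

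Our results have definite limits. They do not cover directed synapses or firing functions with an absorbing state, and they say nothing about avalanche exponents. The estimates are per site, so they identify correlations at fixed distances as $\epsilon\to0$, and not at distances of order $L$ for fixed $\epsilon$. The fine-tuning result concerns instantaneous sensors of bounded range. Finally, the logarithmic rate is shown to be optimal for transients only. The residual field in the stationary state may be much smaller, and finding its order is an open problem.

\section*{Supplementary Material}

Write $\Rel(\nu|\pi)$ for relative entropy. There are at most $MN$ observables, and $P$ is $M$-Lipschitz in each coordinate. For admissible $h$, any prescribed values of $b$ spins have conditional probability at least $e^{-Cb}$ under $\pi_h$, given the other spins. We call this \emph{finite energy}. It implies $\Rel(\nu|\pi_h)\le CN$ for every $\nu$. Equation~\eqref{gibbs} also gives
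\begin{equation}\label{identity}
\Rel(\nu|\pi_g)-\Rel(\nu|\pi_h)=\ip{h-g}{\nu(\phi)}-P(h)+P(g).
\end{equation}

\subsection*{S1. Strong convexity}

\begin{lemma}\label{convex}
If $g$ is admissible and Eq.~\eqref{sub} holds, then for every admissible $h$,
\[
\ip{y}{h-g}\le P(h)-P(g)-c|h-g|^2+2\zeta N .
\]
\end{lemma}

\begin{proof}
The second derivative of $P$ in direction $v$ is $\Var\ip{v}{\phi}$. Each support is within distance $r$ of a bounded number of others. Thus the observables split into at most $C$ classes, each with supports at mutual distance greater than $r$. Choose a class with $\sum v_k^2\ge c|v|^2$, and condition on the spins outside its supports.

No local term meets two of these supports. They are therefore independent, and $\ip{v}{\phi}$ is a constant plus a sum of one function of each. By (N) and finite energy, the function belonging to $k$ has variance at least $cv_k^2$. Hence $\Var\ip{v}{\phi}\ge c|v|^2$ at all admissible fields, and
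\[
P\big(\tfrac{h+g}2\big)\le\tfrac12P(h)+\tfrac12P(g)-c|h-g|^2 .
\]
Compare this with Eq.~\eqref{sub} at the point $(h+g)/2$.
\end{proof}

\subsection*{S2. An entropy inequality valid at all temperatures}

For a strictly positive law $\mu$ on the spins of a set of sites, and for $f\ge0$, put
\[
\Ent_\mu f=\mu\Big[f\log\frac f{\mu f}\Big],\qquad D_j^\mu f=\mu\Big[f\log\frac f{\mu[f|\F_j]}\Big].
\]
For a density $f$, the quantity $D^\mu_jf=\Ent_\mu f-\Ent_\mu(\mu[f|\F_j])$ is the relative entropy removed by move $j$.

\begin{lemma}\label{defect}
There is a function $\delta(\epsilon)$ as described in Theorem~\ref{main} with the following property. For each graph of the family and each $\epsilon$, there are a set $S$ of sites and $\gamma\ge1$, with $|S|/N+\gamma\sqrt\epsilon\le\delta(\epsilon)$, such that
\begin{equation}\label{defective}
\Ent_\pi f\le C|S|+\gamma\sum_jD_j^\pi f
\end{equation}
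for every admissible $h$ and every probability density $f$ with respect to $\pi=\pi_h$.
\end{lemma}

\begin{proof}
Let $\gamma(\mu)$ be the least $\gamma\ge1$ such that $\Ent_\mu f\le\gamma\sum_jD^\mu_jf$ for all $f\ge0$. We use the formula
\begin{equation}\label{var}
D_j^\mu f=\inf_u\mu\big[f\log(f/u)-f+u\big],
\end{equation}
where $u>0$ is $\F_j$-measurable. The same infimum over constants is $\Ent_\mu f$. The integrand is at least $(\sqrt f-\sqrt u)^2$.

\emph{Perturbation.} Since the integrand is nonnegative, $e^{-b}\le\mu/\mu'\le e^b$ implies $\gamma(\mu)\le e^{2b}\gamma(\mu')$.

\emph{Products.} We claim that $\mu=\mu_1\otimes\mu_2$ satisfies $\gamma(\mu)\le\gamma':=\max\{\gamma(\mu_1),\gamma(\mu_2)\}$. The argument is that of Ref.~\cite[Lemma~3.2]{CP}. The chain rule gives
\[
\Ent_\mu f=\mu_2[\Ent_{\mu_1}f]+\Ent_{\mu_2}(\mu_1f)\le\gamma'\sum_j\big(\mu_2[D_j^{\mu_1}f]+D_j^{\mu_2}(\mu_1f)\big).
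\]
Let $f_j$ be the result of applying the conditional expectation of move $j$ in the first factor only. Then $\mu_1f=\mu_1f_j$. Since $D_j^{\mu_2}$ is convex, $D_j^{\mu_2}(\mu_1f)\le\mu_1[D_j^{\mu_2}f_j]$. Finally, $\mu_2[D_j^{\mu_1}f]+\mu_1[D_j^{\mu_2}f_j]=D_j^\mu f$, which proves the claim.

\emph{One site.} For the uniform law on the finite set $\Omega$, the logarithmic Sobolev inequality gives $\Ent f\le C\Var\sqrt f$. The quadratic forms $\Var u$ and $\sum_j\E\Var(u|\F_j)$ both vanish exactly on constants, so they are comparable. By Eq.~\eqref{var}, $\E\Var(\sqrt f|\F_j)\le D_jf$. There are finitely many choices of partitions, so $\gamma\le C$.

\emph{Blocks.} Let $\mu$ be the conditional law of a block of $b$ sites, given the other spins. Comparison with the uniform product law gives $\gamma(\mu)\le e^{Cb}$.

If the block lies in a cube of side $\ell=2^a$ in $\Z^d$, we can do better. Split the cube into $2^d$ equal cubes, and delete the at most $C\ell^{d-1}$ local terms meeting two of them. This gives a product law, at the cost of a factor $e^{C\ell^{d-1}}$ in $\gamma$. Repeating down to single sites yields
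\[
\log\gamma(\mu)\le C\sum_{i=0}^{a}2^{i(d-1)} .
\]
Thus $\gamma(\mu)\le e^{C\ell^{d-1}}$ for $d\ge2$, and $\gamma(\mu)\le C\ell^C$ for $d=1$.

\emph{Separating the blocks.} Suppose that the complement of $S$ is a union of blocks, no two of which meet the same local term. Let $\gamma$ bound all their constants. Given $\sigma_S$, the measure $\pi$ is a product over blocks. The chain rule gives
\[
\Ent_\pi f\le\Ent_\pi\big(\pi[f|\sigma_S]\big)+\gamma\sum_j\pi\Big[f\log\frac f{\pi[f|\F_j,\sigma_S]}\Big].
\]
The first term is at most $C|S|$ by finite energy. Each term in the sum is at most $D_j^\pi f$, because it is the infimum~\eqref{var} over a larger class. This is Eq.~\eqref{defective}.

\emph{Choice of $S$.} In a hyperfinite family, take the $r$-neighborhood of the deleted set. Then $|S|/N+\gamma\sqrt\epsilon\le C\alpha+e^{Cn(\alpha)}\sqrt\epsilon$. This tends to zero if $\alpha\to0$ slowly enough with $\epsilon$.

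In $\Z^d$, take a grid of walls of thickness $r$ and period $\ell$. Some translate has $|S|\le drN/\ell$. For small $\epsilon$, choose the largest power of two $\ell$ for which the bound on $\gamma$ is at most $\epsilon^{-1/4}$. This gives the stated rates. For other $\epsilon$, let $S$ contain all sites.

For the critical Ising model in $d\ge5$, a conditioned block is a model with free boundary in some external field. Bauerschmidt and Dagallier~\cite[Theorem~1.1, Corollary~1.2 and the following discussion]{BD} show that in a cube of side $\ell$, for every field,
\[
\Ent_\mu f\le C\ell^C\sum_i\mu\Big[\big(\sqrt{f(\sigma)}-\sqrt{f(\sigma^i)}\big)^2\Big],
\]
where $\sigma^i$ has spin $i$ flipped. Their constant is an increasing function of the zero-field susceptibilities, so by Griffiths' inequality it also applies to subsets of the cube. By finite energy and Eq.~\eqref{var}, each summand is at most $CD_j^\mu f$, with $j$ the color of $i$. Hence $\gamma\le C\ell^C$, and $\delta(\epsilon)=C\epsilon^c$.
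\end{proof}

\subsection*{S3. Relaxation of the free energy under feedback}

From now on $\delta=\delta(\epsilon)$ and $T=\lceil\epsilon^{-1/2}\rceil$. Note that $\delta\ge\sqrt\epsilon$.

\begin{lemma}\label{relax}
Let $h(t)$ be any admissible fields, determined by the history up to time $t$, whose coordinates change by at most $C\epsilon$ per step. Condition on the history up to time $s$. Let $\nu_t$ be the conditional law of $\sigma(t)$, and let $\Rel_t=\Rel(\nu_t|\pi_{h(s)})$. Then
\[
\frac1T\sum_{t=s}^{s+T-1}\Rel_t\le C\delta N,\qquad \Rel_{s+T}\le C\delta N .
\]
\end{lemma}

\begin{proof}
Put $\pi=\pi_{h(s)}$ and $f_t=\nu_t/\pi$. For $s\le t\le s+T$, every coordinate of $h(t)-h(s)$ is at most $C\sqrt\epsilon$ in size. So, whatever the history, the transition probabilities of a move are at most $e^b$ times those at the frozen field $h(s)$, where $b=C\sqrt\epsilon N$.

Let $f'$ be the density obtained by applying move $j$ at time $t$. The move preserves the classes, so
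\[
\pi[f'|\F_j]=\pi[f_t|\F_j],\qquad f'\le e^b\,\pi[f_t|\F_j].
\]
Consequently,
\begin{equation}\label{onemove}
D_j^\pi f'\le b,\qquad \Ent_\pi f'\le\Rel_t-D_j^\pi f_t+b .
\end{equation}

For random moves, average over $j$ and use the convexity of entropy. For alternating moves and $t>s$, the first inequality in Eq.~\eqref{onemove}, applied at the previous step, bounds the term $D_j^\pi f_t$ of the other move by $b$. In both cases, for $s<t<s+T$,
\[
\Rel_{t+1}\le\Rel_t-\frac1q\sum_jD_j^\pi f_t+2b\le\Big(1-\frac1{q\gamma}\Big)\Rel_t+\frac{C|S|}{q\gamma}+2b ,
\]
by Lemma~\ref{defect}. Since $\Rel_t\le CN$ always, iteration gives $\Rel_t\le CN(e^{-(t-s)/(q\gamma)}+\delta)$. Both claims follow from $\gamma/T\le\delta$.
\end{proof}

\subsection*{S4. Proof of Theorem~\ref{main}}

For $z,z'\in J$, define
\[
V(z,z')=\int_{z'}^z\frac{u-z'}{\kappa(u)}\,du .
\]
This function lies between $c(z-z')^2$ and $C(z-z')^2$. It has bounded second derivatives, and
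\[
\partial_zV=\frac{z-z'}{\kappa(z)},\qquad
\partial_{z'}V=-\frac{z-z'}{\kappa(z')}+O\big(\|\kappa'\|_\infty(z-z')^2\big).
\]
Put
\[
U(t)=\sum_kV\big(\theta_k(t),\vartheta_k(\epsilon t)\big),\qquad
x(t)=\theta(t)-\vartheta(\epsilon t)=g(\epsilon t)-h(t),\qquad
\omega=\|\kappa'\|_\infty\|\dot\vartheta\|_\infty .
\]
A clipping correction has size $O(\epsilon)$, occurs within $O(\epsilon)$ of an end of $J$, and points into $J$. Its product with $\partial_zV$ is therefore at most $C\epsilon^2$. Taylor's formula and Eqs.~\eqref{rule} and~\eqref{flow} give
\[
U(t+1)-U(t)\le\int_{\epsilon t}^{\epsilon(t+1)}\ip{x(t)}{\psi(t)-y(\tau)}\,d\tau+C\omega\epsilon|x(t)|^2+C\epsilon^2N .
\]

Sum this over $s\le t<s+T$. Write $\eta=\epsilon T$, so that $\sqrt\epsilon\le\eta\le2\sqrt\epsilon$, and abbreviate $h=h(s)$ and $g=g(\epsilon s)$. Replacing $x(t)$ by $x(s)=g-h$ costs at most $C\eta^2N$. Replacing $\psi(t)$ by $\phi(\sigma(t))$ then costs at most $C\epsilon N\le C\eta^2N$. Hence
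\begin{align*}
U(s+T)-U(s)\le{}&\epsilon\sum_{t=s}^{s+T-1}\ip{g-h}{\phi(\sigma(t))}+\int_{\epsilon s}^{\epsilon s+\eta}\ip{h-g}{y(\tau)}\,d\tau\\
&+C\omega\eta|h-g|^2+C\eta^2N .
\end{align*}

Let $\E_s$ denote expectation given the history up to time $s$. Equation~\eqref{identity} and $\Rel(\nu_t|\pi_g)\ge0$ give
\[
\E_s\ip{g-h}{\phi(\sigma(t))}\le P(g)-P(h)+\Rel_t .
\]
Each coordinate of $g(\tau)-g$ is $O(\eta)$, so Lemma~\ref{convex} gives
\[
\ip{h-g}{y(\tau)}\le P(h)-P(g)-c|h-g|^2+2\zeta N+C\eta N .
\]
When these are added, the values of $P$ cancel. This is why we never need to know which phase the system is in. By Lemma~\ref{relax} and $\eta\le2\delta$,
\[
\E_sU(s+T)\le(1-\lambda\eta)\,U(s)+C\eta(\delta+\zeta)N,\qquad\lambda=c-C\omega .
\]

Use $1-\lambda\eta\le e^{-\lambda\eta}$ and iterate. Since $|\lambda|\eta\le C$, the resulting geometric sum is at most a constant times the integral in Eq.~\eqref{bound}. This proves the bound at multiples of $T$. Between them, each coordinate of $x$ changes by $O(\eta)$, which adds the term $C\epsilon$. \qed

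\subsection*{S5. Proofs of Theorems~\ref{static} and~\ref{diff}}

In this section the system is homogeneous and $h^*$ is an admissible uniform field.

\begin{lemma}\label{trial}
If $y_i\in\partial p(h^*)$ and $|y_i-y_j|\le|i-j|/R$, then Eq.~\eqref{sub} holds with $g=h^*$ and $\zeta=C(R^{-1/2}+L^{-1})$.
\end{lemma}

\begin{proof}
Cut the box along a grid of period $\ell=\min\{\lceil\sqrt R\rceil,L\}$. At most $CN/\ell$ sites are within distance $r$ of the boundary of a cell. By Eq.~\eqref{tangent}, we can choose for each cell a measure $\mu\in\Gibbs(h^*)$ with $\mu(\phi_0)=y_i$ for one index $i$ in that cell. If the cell has no index, choose any element of $\Gibbs(h^*)$. Let $\nu$ be the product of their marginals on the cells.

By the Gibbs property, each marginal is a mixture of finite-volume Gibbs laws with various boundary conditions. Only terms near cell boundaries distinguish these from $\pi_{h^*}$, so $\Rel(\nu|\pi_{h^*})\le CN/\ell$. Also, $\sum_k|\nu(\phi_k)-y_k|\le CN(1/\ell+\ell/R)$. Now use Eq.~\eqref{identity} and $\Rel(\nu|\pi_h)\ge0$.
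\end{proof}

\begin{lemma}\label{local}
Let the fields be as in Lemma~\ref{relax}, and let $\epsilon\to0$ and $L\to\infty$. Let $\nu$ be an average of the laws of $\sigma(t)$ over times $t\ge T$ at which $N^{-1}\E|h(t)-h^*|^2\to0$ uniformly. Then every limit point of the local law of $\nu$ belongs to $\Gibbs(h^*)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{relax} with $s=t-T$. Changing the reference measure from $\pi_{h(s)}$ to $\pi_{h^*}$ costs at most $C\sum_k|h_k(s)-h_k^*|$, whose expectation is $o(N)$. Average over histories and times. By convexity, $\Rel(\nu|\pi_{h^*})=o(N)$. Equivalently, the entropy minus energy of $\nu$ per site tends to $p(h^*)$.

A limit point $\mu$ of the local laws is translation invariant, and the energy per site converges to that of $\mu$. Tile the box by cubes of a fixed side and average over shifts of the tiling. Subadditivity and concavity of entropy show that the limiting entropy per site of $\nu$ is at most that of $\mu$ on one cube. Let the side grow. Then $\mu$ attains the maximum $p(h^*)$, so $\mu\in\Gibbs(h^*)$.
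\end{proof}

\begin{proof}[Proof of Theorem~\ref{static}]
(a) By Lemma~\ref{trial} with $R=\infty$, the constant pair $\vartheta=I-h^*$, $y=m$ is a $\zeta$-solution with $\zeta=C/L$. It has $\lambda=c$. Apply Theorem~\ref{main}, and then Lemma~\ref{local}.

(b) Sum the rule over the stretch, average over sites and take expectations. The net change of the thresholds tends to zero. So does the contribution of clipping, because a clipped threshold is at a fixed positive distance from $I-h^*$. Hence the space-time average of $\E F_i(\theta(t),\sigma(t))$ tends to $m$.

By uniform continuity, we may replace $\theta(t)$ by $I-h^*$. We may also discard the first $T=o(1/\epsilon)$ steps and the sites near the boundary. Pass to a subsequence and apply Lemma~\ref{local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{diff}]
Put $\vartheta_i=I_i-h^*$, and let $Q$ be a primitive of $1/\kappa$. Let $n_i(t)$ count the clippings of $\theta_i$ up to time $t$. Taylor's formula and Eqs.~\eqref{rule} and~\eqref{deriv} give, for $\epsilon t\le\tau_*$,
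\begin{equation}\label{count}
\epsilon\sum_{s<t}\psi_i(s)-\int_0^{\epsilon t}y_i\,du
=Q(\theta_i(t))-Q(\vartheta_i(\epsilon t))+O\big(\epsilon\tau_*+\epsilon\,n_i(t)\big).
\end{equation}

(a) By Lemma~\ref{trial}, $(\vartheta,y)$ is a $\zeta$-solution with $g\equiv h^*$. Theorem~\ref{main} gives $e(t)\le C(\tau_*)(\delta+R^{-1/2}+L^{-1})$. A threshold that has just been clipped satisfies $|\theta_i-\vartheta_i|\ge1/M$. Chebyshev's inequality therefore bounds the site average of $\epsilon\,\E n_i(t)$ by $M^2\tau_*\max e$. The difference of the $Q$ terms has mean absolute value at most $C\sqrt{e(t)}$. Since $e\le C$, the claim follows.

(b) The left side of Eq.~\eqref{count} changes by $O(\epsilon)$ per step. Using a finite grid of slow times, we see that its supremum over $\epsilon t\le\tau_*$ tends to zero in probability, at a uniformly chosen site. Apply Eq.~\eqref{count} up to the step before the first clipping. With probability tending to one, no clipping occurs and $\theta_i-\vartheta_i$ is uniformly small.

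Hence $N^{-1}\E|h(t)-h^*|^2\to0$ uniformly. By Lemma~\ref{local} and Eq.~\eqref{tangent}, the average of $y$ over every subinterval of $(0,\tau_*)$ lies in $[\rho_-,\rho_+]$. Lebesgue's differentiation theorem finishes the proof.
\end{proof}

\subsection*{S6. Proof of Theorem~\ref{limits}}

Bars denote averages over sites. In (a) and (b), start with all spins $+1$ and $\theta(0)=0$. Up to slow time one there is no clipping, so
\[
h_i(t)=-\epsilon\sum_{s<t}\sigma_i(s),\qquad |h_i(t)|\le\epsilon t .
\]
We use the monotone coupling of ferromagnetic heat-bath chains: with the same moves and the same uniform random numbers, larger spins and larger fields produce larger spins.

\emph{Part (a).} There is $\alpha>0$ such that, for every $b$, some graph of the family cannot be cut into components of at most $b$ sites by deleting at most $\alpha N$ sites. Choose such a graph for $b=(K+1)^{t_0+1}$, where $t_0=\lfloor1/\epsilon\rfloor$.

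Repeatedly remove from it a nonempty set $A$ with $|A|\le b$ that has fewer than $\alpha|A|/2$ edges to the rest of the remaining graph. Let $G'$ be what is left when this is no longer possible. Fewer than $\alpha N/2$ edges have been cut. Deleting $G'$ and one endpoint of each cut edge leaves components of at most $b$ sites, so $|G'|>\alpha N/2$. In $G'$, every set $A$ of at most $b$ sites has at least $\alpha|A|/2$ boundary edges.

Put the coupling $\beta$ on the edges of $G'$ and zero elsewhere. Update the classes of a proper $(K+1)$-coloring in random order. Up to time $t_0$, the system dominates the chain with constant field $-1$ started from all plus.

Fix $i\in G'$. Influence travels one edge per step. So, in that chain, freezing at $+1$ all spins outside the ball of radius $t_0$ around $i$ does not change $\sigma_i(t)$ for $t\le t_0$. The frozen chain dominates its own Gibbs measure. In that measure, the minus cluster of $i$ equals a given set $A$ with probability at most $e^{-(\alpha\beta-2)|A|}$, as we see by flipping $A$. At most $(eK)^v$ connected sets of size $v$ contain $i$.

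For large $\beta$, depending only on $\alpha$ and $K$, this gives $\E\sigma_i(t)\ge1/2$ for all $t\le t_0$. Therefore $\E h_i(t_0)\le-1/4$ on $G'$, and $e(t_0)\ge\alpha/32$.

\emph{Part (b).} We first recall the Peierls argument for the standard estimate
\begin{equation}\label{neck}
\pi_0(|\bar\sigma|\le1/2)\le e^{-c_1L^{d-1}}
\end{equation}
on a box with free boundary, for large $\beta$. Call two edges adjacent if they lie on a common unit square. Contours are the connected components of the set of disagreeing edges. A contour $\Gamma$ meets every unit square in an even number of edges, so it is the edge boundary of a set $A_\Gamma$ with $|A_\Gamma|\le N/2$. Flipping these sets shows that given distinct contours all occur with probability at most $\prod e^{-2\beta|\Gamma|}$.

The spins outside all the sets $A_\Gamma$ agree. Thus $|\bar\sigma|\le1/2$ implies $Z:=\sum_\Gamma|A_\Gamma|\ge N/4$. The isoperimetric inequality in a box gives $|A_\Gamma|\le C|\Gamma|^{d/(d-1)}$, and hence $|A_\Gamma|\le C_1L|\Gamma|$. There are at most $NC^v$ possible contours of size $v$. With $z=1/(C_1L)$ and large $\beta$, expanding the product over contours gives
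\[
\pi_0(e^{zZ})\le\prod_\Gamma\Big(1+e^{-2\beta|\Gamma|}\big(e^{z|A_\Gamma|}-1\big)\Big)
\le\exp\Big(z\sum_\Gamma|A_\Gamma|e^{-(2\beta-1)|\Gamma|}\Big)\le e^{zN/8}.
\]
Markov's inequality gives Eq.~\eqref{neck}.

Now choose
\[
L=\big\lceil(4c_1^{-1}\log1/\epsilon)^{1/(d-1)}\big\rceil,\qquad\tau_0=\frac{c_1}{4L},\qquad t_0=\lfloor\tau_0/\epsilon\rfloor .
\]
Let $\pi$ be the Gibbs measure in the uniform field $-\tau_0$. Up to time $t_0$, the system dominates the chain with this field started from $\pi(\cdot\,|\,\bar\sigma>0)$.

Carry out each sublattice move of that chain one site at a time. Every update preserves $\pi$, so the law of the chain stays below $\pi/\pi(\bar\sigma>0)$. Unless it stays in $\{\bar\sigma>1/2\}$ throughout, it visits $\{|\bar\sigma|\le1/2\}$. For small $\epsilon$ we have $\pi_0(\bar\sigma>0)\ge1/3$, so this visit has probability at most
\[
3(Nt_0+1)\,e^{2\tau_0N}e^{-c_1L^{d-1}}\le3(N/\epsilon+1)\,\epsilon^2\longrightarrow0 .
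\]
Thus $\bar h(t_0)\le-\epsilon t_0/2$ with probability tending to one, and $e(t_0)\ge\tau_0^2/5$ for small $\epsilon$. Since $\tau_0$ is of order $\delta_d$, the claim follows.

\emph{Part (c).} Choose $0<a<1/2$ such that $\varrho=\Lambda^2/[K(1/2-a)]^2<1$, and set $m=1-a$. Let $u_t$ be the fraction of minus spins on the side that is not updated at the next step. Let $u_{-1}$ be the initial fraction on the other side. Then $\bar\sigma(t)=1-u_t-u_{t-1}$. Put $w_t=|h(t)|^2/N$.

For a site $i$ about to be updated, let $k_i$ count its minus neighbors. The eigenvalue bound gives $\sum_i(k_i-Ku_t)^2\le\Lambda^2u_tN/2$. If $u_t\le a$, at most a fraction $\varrho u_t$ of these sites have $k_i\ge K/2$. At most a fraction $2w_t$ have $h_i<-1$. Each of the others becomes minus with probability at most $e^{2-2\beta}$. By Hoeffding's inequality, the implication
\begin{equation}\label{contract}
u_t\le a\quad\Longrightarrow\quad u_{t+1}\le\varrho u_t+2w_t+2e^{2-2\beta}
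\end{equation}
holds throughout the given time window with probability at least $1/2$, once $N\ge N_0(\beta,\epsilon)$.

Choose $w>0$ and $\beta_0$ such that
\[
\sqrt w+w\le a/8,\qquad 2w+2e^{2-2\beta_0}\le(1-\varrho)a/8 .
\]
Suppose that Eq.~\eqref{contract} holds and that $w_t\le w$ throughout the window. Then $|\bar h|\le\sqrt w$. Clipping only affects sites with $|h_i|>1$, so
\[
\big|\bar h(t+1)-\bar h(t)-\epsilon(u_t+u_{t-1}-a)\big|\le2\epsilon w .
\]
Summing shows that the average of $u_t$ over either half of the window is within $\sqrt w+w+\epsilon$ of $a/2$. For small $\epsilon$, both averages lie in $[a/4,3a/4]$.

In particular, $u_t\le a$ at some time in the first half. Equation~\eqref{contract} then keeps $u$ at most $a$ and gives $u_{t+j}\le\varrho^ja+a/8$. The average over the second half is therefore at most $a/8+\epsilon a/(1-\varrho)$. This is less than $a/4$ for small $\epsilon$, a contradiction.

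Hence, with probability at least $1/2$, we have $w_t>w$ at some time in the window. Since $\sqrt{w_t}$ changes by at most $2\epsilon$ per step, $w_t\ge w/4$ then holds on a fraction of the window bounded below in terms of $w$ alone. This proves the claim. \qed

\end{document}
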